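# The Price of Context in Advertising Campaigns: Minimax Regret under Influencer Fatigue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual campaigns of Iacob, Cautis and Maniu, an agent seeds influencers over $T$ rounds in order to reach many distinct users. Each round's context rescales an influencer's activation rates, and a fatigue function $f$ damps this effect. We ask how many users the agent must lose by not knowing the audiences. For i.i.d. contexts, disjoint audiences and one seed per round, the minimax regret has order
$$\sqrt T+\frac{T f(T)\log(e/f(T))}{\log T},$$
uniformly over a broad class of fatigue functions. An undamped context therefore raises the regret from $\sqrt T$ to $T/\log T$. In that case, seeding the influencer with the largest remaining potential can incur linear regret, even if the potentials are known exactly. Our optimal algorithm forecasts what the potentials will be when the campaign ends. With several seeds per round, the minimax regret is of order $T/\log T$ for every admissible $f$.

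## 1 Introduction

An advertiser who works with a few influencers usually knows little about their audiences. It learns by running the campaign, and each round uses up part of what it is learning about, because a user who has already been reached brings no further reward.

The standard guide in this situation is an influencer's *remaining potential*, the rate at which it still activates new users. Without contexts, and with disjoint audiences, choosing the largest potential is optimal, and Good–Turing estimates allow a learner to imitate that choice [4]. Iacob, Cautis and Maniu [8] carry the approach over to campaigns whose content changes from round to round. They multiply the activation rates by an *external factor* $\exp(f(n)\langle\theta_k,Y_t\rangle)$. Here $Y_t$ is the context, $\theta_k$ is the influencer's profile and $n$ counts its selections.

This factor changes the decision problem. Suppose that one influencer does equally well with all content, while a second does poorly with videos. If the first audience will run out, its selections should be saved for the videos. If it is large and responsive enough, it should receive everything. Its present potential does not tell us which case holds, and a round spent on the wrong content cannot be recovered. We therefore ask: *can the best contextual campaign be learned, and how does the cost of learning depend on fatigue?*

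*Contribution.* We determine the minimax regret up to constant factors, for a fixed number of influencers and a fixed context dimension (Theorems 4.2 and 5.1). Some special cases follow.

| Fatigue $f(n)$ | Minimax regret |
|---|---|
| $1$ | $T/\log T$ |
| $1/\log(en)$ | $T\log\log T/\log^2T$ |
| $n^{-b}$, fixed $0<b<1/2$ | $T^{1-b}$ |
| $n^{-b}$, $b\ge1/2$ | $\sqrt T$ |

The upper bound is attained by an algorithm, FORE-GT-UCB, that knows neither the audiences, nor the profiles, nor the law of the contexts. The lower bound holds even if only one audience is unknown.

Under polynomial fatigue, including the choice $f(n)=1/n$ analysed in [8], a rule that ignores the contexts is already rate optimal. Under slower fatigue, even an oracle that follows the exact remaining potentials is not (Proposition 5.2). We also determine the rate for several seeds per round (Theorem 6.1).

## 2 Main Related Work

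Bubeck, Ernst and Garivier [4] study discovery from $K$ sources with disjoint supports and no contexts. They prove that the greedy oracle is optimal and obtain regret $O(\sqrt{KT\log T})$. They also identify a restoring property: a wrong choice leaves better opportunities for later. Lagrée et al. [10] adapt their method to influencers and introduce fatigue.

The closest work is [8], whose Poisson model we use. It gives a confidence interval for the remaining potential, and a regret bound at logarithmic scale for a stationary linear model. Neither result bounds the shortfall in distinct users against the best campaign. We know of no earlier sublinear bound on that shortfall.

In online allocation with i.i.d. arrivals and known valuations with diminishing returns, greedy achieves a $1-1/e$ fraction of the optimum [9]. Bandits with a *known* concave objective admit square-root regret [1, 2], and we borrow their combination of optimism and concavity. Our objective is unknown, and must be evaluated at exposures that have not yet been reached. Seznec et al. [14] show that arbitrary decaying rewards cannot be learned when rested and restless decay are mixed. Our lower bound uses a dilemma similar to theirs. Here, however, the reward curves can be extrapolated, so the dilemma lasts only for a limited time, which we determine.

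Extrapolating discovery curves is the unseen species problem [5, 7]. Prediction is possible up to a logarithmic multiple of the sample size [11, 16], and sharper risk bounds appear in [6, 12]. Raghunathan et al. [13] use such predictions to allocate a second batch of samples. Our forecaster is a variant of the Euler-transformed Good–Toulmin series of [5], and our hard audiences use Chebyshev moment matching as in [17]. These two tools are classical. The sequential problem and its rate are the new part.

## 3 Problem Statement

Influencer $k\in[K]$ has a profile $\theta_k\in\mathbb R^d$ with $\|\theta_k\|\le1$, and a finite audience $A_k$ of basic nodes. Node IDs are arbitrary real numbers. As in the analyses of [4, 10], the audiences are disjoint. Node $j$ has an intensity $\lambda_j\ge0$, and $\Lambda_k=\sum_{j\in A_k}\lambda_j\le1$.

The contexts $Y_1,\dots,Y_T$ are i.i.d. in $\{y\in[0,1]^d:\|y\|\le1\}$. In round $t$ the agent sees $Y_t$ and selects one influencer $k$. If this is the $n$-th selection of $k$, every $j\in A_k$ is activated an independent Poisson number of times, with mean $\alpha\lambda_j$, where
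$$\alpha=\exp\big(f(n)\langle\theta_k,Y_t\rangle\big).$$
The agent observes these counts. The *spread* is the number of nodes activated at least once during the campaign.

The agent knows $T$ and the positive, non-increasing function $f$. Write $\varepsilon=f(T)=T^{-\beta}$. We call $f$ *admissible* if
$$f(n)\le n^{-\beta}\qquad(1\le n\le T).$$
This holds whenever $f(1)\le1$ and $\log f$ is convex in $\log n$, as in all the examples above. We assume admissibility throughout.

**Problem 1 (Minimax contextual campaign).** The *regret* of an algorithm on an instance is the best expected spread of a policy that knows the instance, minus the algorithm's expected spread. Determine $\mathcal R^*_T$, the infimum over algorithms of the worst-case regret.

| Symbol | Meaning |
|---|---|
| $X_k$ | exposure of $k$: the sum of $\alpha$ over its selections so far |
| $F_k(x)$ | $\sum_{j\in A_k}(1-e^{-\lambda_jx})$, the mean spread at exposure $x$ |
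| $\Phi_{k,r}$ | number of nodes of $A_k$ activated exactly $r$ times so far |
| $N_k$ | total number of activations in $A_k$ so far |
| $\bar f(n)$ | $\frac1n\sum_{i\le n}f(i)$ |
| $\Gamma$ | $\varepsilon T\log(e/\varepsilon)/\log T=\varepsilon T(\beta+1/\log T)$ |

We fix $K\ge2$ and $d\ge1$. The constants $c,C>0$ depend only on $K$ and $d$, and $T$ exceeds a threshold depending only on $K$ and $d$. In particular, no constant depends on $f$.

## 4 FORE-GT-UCB Algorithm

An influencer's future can be forecast to accuracy $\varepsilon$ after about $\Gamma/\varepsilon$ selections. The algorithm first collects these selections from every influencer that could matter, losing only $O(\varepsilon)$ per round on average. It then assigns contexts according to its forecasts.

### 4.1 A Context-Blind Index

After $n$ selections of $k$, let
$$b_k(n)=\frac{\Phi_{k,1}}n+B(n),\qquad B(n)=T^{1/4}n^{-3/4}+4\bar f(n),$$
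with $b_k(0)=\infty$. The *blind rule* always selects the influencer with the largest index. As in [3], the horizon-dependent bonus avoids a logarithmic factor.

### 4.2 Forecasting the Remaining Potential

Let $m=\lceil\frac14\log T\rceil$. For $\rho\ge1$ define
$$Q_k(\rho)=\frac1\rho\sum_{l=0}^{m-1}\Big(1-\frac1\rho\Big)^l\Psi_{k,l},\qquad \Psi_{k,l}=\sum_{r=0}^l\binom lr(-1)^r(r+1)\Phi_{k,r+1}.$$
This estimates $X_kF_k'(\rho X_k)$, and at $\rho=1$ it is the hapax count. It can be computed without knowing $X_k$ or $\theta_k$.

### 4.3 Screening and Planning

Set $t_0=\lceil36\,T\log(e/\varepsilon)/\log T\rceil$. *Screening* simulates an entire blind campaign, but replaces an influencer by its forecast once it has been selected $t_0$ times. It uses the index
$$I_k(n)=\begin{cases}b_k(n)+30\varepsilon,& n<t_0,\\ Q_k(n/t_0)/t_0,& n\ge t_0,\end{cases}$$
where $Q_k$ is computed from the first $t_0$ selections.

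A *plan* $\pi$ maps each context to a probability vector on $[K]$. Divide $[0,1]^d$ into cubes of side $1/\lceil T^{1/(4d)}\rceil$, and call a plan *cellwise* if it is constant on each cube.

A *probe* of $k$ selects it for $n_0=\lceil\sqrt T\rceil$ consecutive rounds. If $Z_t$ is the number of activations in round $t$, the probe gives
$$\hat p_k(\pi)=\frac1{n_0}\sum_t\pi_k(Y_t),\qquad \hat v_k(\pi)=\frac1{n_0}\sum_t\pi_k(Y_t)Z_t .$$

*Planning* proceeds in epochs, on a set $\mathcal M$ of influencers. Let $n_k$ be the number of selections of $k$ before the epoch. After the epoch's probes, the optimistic gain from following $\pi$ for $s$ rounds is
$$U_s(\pi)=\sum_{k\in\mathcal M}\Big[\int_1^{\hat\rho_k}Q_k(\rho)\,d\rho+s\,\hat p_k(\pi)\,\omega(n_k)\Big].$$
Here $Q_k$ and $N_k$ use all data so far, $0/0=0$, and
$$\hat\rho_k=\min\Big\{\frac{9T}{n_k},\,1+\frac{s\hat v_k(\pi)}{N_k}\Big\},\qquad \omega(n)=e^{1-n\log T/(36T)}+2e\,(f(n)-\varepsilon).$$

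**Algorithm 1: FORE-GT-UCB**

1. If $\beta>\beta_0:=1/(100Kd)$, run the blind rule for the whole campaign.
2. Otherwise set virtual counts $\nu_k=0$ and repeat $T$ times:
   - choose $k$ maximizing $I_k(\nu_k)$;
   - if $\nu_k<t_0$, spend a real round on $k$;
   - increase $\nu_k$ by one.
3. Let $\mathcal M=\{k:\nu_k\ge t_0\}$ and let $\tau$ be the number of real rounds left. Put $J=\lceil\log T\rceil$, $h=\lfloor\tau/J\rfloor-Kn_0$ and $s_i=(J-i)h$.
4. For $i=0,\dots,J-1$:
   - probe every $k\in\mathcal M$;
   - choose a cellwise plan $\pi_i$ supported on $\mathcal M$ that maximizes $U_{s_i}$;
   - follow $\pi_i$ for $h$ rounds.
5. Spend any remaining rounds arbitrarily.

### 4.4 Theoretical Analysis

**Theorem 4.1.** *The blind rule has regret at most $C(\sqrt T+\varepsilon T)$.*

**Theorem 4.2.** *FORE-GT-UCB has regret at most $C(\sqrt T+\Gamma)$.*

The proofs are in Appendix A. They control the estimators uniformly in the exposure, then bound the cost of screening, and finally sum the forecast errors over the epochs.

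## 5 Lower Bounds

**Theorem 5.1.** *Every algorithm has regret at least $c(\sqrt T+\Gamma)$ on some instance, even if it is told the profiles, the law of the contexts and all audiences but one. Consequently,*
$$\mathcal R_T^*\asymp\sqrt T+\frac{Tf(T)\log(e/f(T))}{\log T}.$$

The algorithm GLM-GT-UCB of [8] is designed to imitate the *potential oracle*. This oracle selects the influencer with the largest remaining potential $\alpha\sum_j\lambda_j$, where the sum runs over its nodes that have not been activated.

**Proposition 5.2.** *The potential oracle has regret at least $c\varepsilon T-C\sqrt T$ on some instance.*

Thus, when $\varepsilon\gg T^{-1/2}$, following the exact potentials improves on the blind rule by at most a constant factor in the worst case. Forecasting gains a factor of order $\log T/\log(e/\varepsilon)$, and no algorithm gains more. The proofs are in Appendix B.

## 6 Several Seeds per Round

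Now let the agent select $L$ distinct influencers per round, as allowed in [8, 10], and let it see which seed caused each activation.

**Theorem 6.1.** *For $2\le L<K$ and every admissible $f$, the minimax regret is of order $T/\log T$. The lower bound holds with all profiles equal to zero.*

An influencer can be seeded only once per round, so an omitted selection may be impossible to make up later. This has the same effect as an undamped context. The proof is in Appendix C.

## 7 Conclusion

With contexts, a good choice depends on the potential an influencer will have at the end of the campaign. Apart from the usual $\sqrt T$ term, the minimax regret is the strength $f(T)$ of the context effect multiplied by the time needed to forecast to that accuracy.

Our upper bounds use disjoint audiences and activation counts. The lower bounds also apply when overlaps are allowed or only IDs are reported. We have not optimized the constants, their dependence on $K$ and $d$, or the computation of the plans, and we make no claim about short campaigns.

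## A FORE-GT-UCB: Theoretical Analysis

**Preliminaries.** Attach to each node $j$ an independent Poisson process of rate $\lambda_j$. A selection of $k$ reveals the next $\alpha$ time units of the processes in $A_k$. The statistics $\Phi_{k,r}$, $N_k$ and $Q_k$ are then functions of the exposure, which never exceeds $eT$.

The function $F_k$ is concave, with $0\le F_k'\le\Lambda_k\le1$ and $|xF_k''(x)|\le1$. Hence
$$|F_k'(x)-F_k'(x')|\le|\log(x/x')|.\tag{1}$$
If $\mu\ge F_k'(z)$, then for all $x\ge0$,
$$F_k(x)\le F_k(z)+\mu(x-z)+\int_0^z(\mu-F_k')_+ ,\tag{2}$$
and the integral can be omitted when $\mu=F_k'(z)$.

Let $X_k(n)\in[n/e,en]$ be the exposure after $n$ selections, and put $\beta'=\min(\beta,1/2)$. The bound $|e^s-1|\le2|s|$ on $[-1,1]$, Jensen's inequality and admissibility give
$$\max\Big\{\Big|\frac{X_k(n)}n-1\Big|,\ \Big|\log\frac{X_k(n)}n\Big|\Big\}\le2\bar f(n)\le4n^{-\beta'}.\tag{3}$$
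The last inequality also gives, for $N\le T$,
$$\sum_{n\le N}B(n)\le4\sqrt T+16N^{1-\beta'}.\tag{4}$$

**The concentration of the estimators.** Let $D_{k,r}(x)$ count the nodes of $A_k$ with at least $r\ge1$ activations at exposure $x$. For $s\ge1$,
$$\mathbb E\sup_{x\le s}|D_{k,r}(x)-\mathbb ED_{k,r}(x)|^4\le Cs^2.\tag{5}$$
To see this, symmetrize the independent node indicators. Given the $r$-th arrival times, the symmetrized process is a simple random walk with $D_{k,r}(s)$ steps. Doob's inequality bounds the fourth moment of its maximum by $CD_{k,r}(s)^2$. Finally, $D_{k,r}(s)$ is at most a Poisson variable of mean at most $s$.

The spread equals $\sum_kD_{k,1}(X_k)$ at the final exposures. So, for every policy,
$$\Big|\mathbb E[\text{spread}]-\mathbb E\sum_kF_k(X_k)\Big|\le C\sqrt T.\tag{6}$$

**Lemma A.1.** *There are random variables $\Delta,W\ge0$ with $\mathbb E\Delta\le CT^{-1/2}$ and $\mathbb EW\le CT^{0.7}$ such that the following hold for all $k$.*

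*(a) For $1\le n\le T$ and $x\in\{n,X_k(n)\}$,*
$$F_k'(x)-\Delta\le b_k(n)\le F_k'(x)+2B(n)+\Delta.$$

*(b) At every exposure $x\le eT$ and for every $\rho\ge1$,*
$$|N_k-\Lambda_kx|\le W,\qquad |Q_k(\rho)-xF_k'(\rho x)|\le W+\Lambda_kx\,e^{-m/\rho}.$$

*Proof.* (a) At exposure $x$, the count $\Phi_{k,1}=D_{k,1}-D_{k,2}$ has mean $xF_k'(x)$. For a power of two $s\le T$, let $W_s$ be its largest absolute deviation from this mean over $k$ and $x\le2es$. Put
$$\Delta=\sum_s\big(W_s/s-T^{1/4}(2s)^{-3/4}\big)_+ .$$
By (5) and $(a-b)_+\le a^4/b^3$, we have $\mathbb E\Delta\le CT^{-3/4}\sum_ss^{1/4}\le CT^{-1/2}$.

With $X=X_k(n)$, the ratio $\Phi_{k,1}/n$ is within $T^{1/4}n^{-3/4}+\Delta$ of $(X/n)F_k'(X)$. By (1) and (3), the latter is within $4\bar f(n)$ of both $F_k'(X)$ and $F_k'(n)$.

(b) The Laguerre polynomials $\mathcal L_l(u)=\sum_r\binom lr(-u)^r/r!$ satisfy, for $u\ge0$ and $0\le z<1$ [15],
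$$\sum_{l\ge0}z^l\mathcal L_l(u)=\frac{e^{-uz/(1-z)}}{1-z},\qquad|\mathcal L_l(u)|\le e^{u/2}.$$
With $u_j=\lambda_jx$, we have $\mathbb E\Psi_{k,l}=\sum_ju_je^{-u_j}\mathcal L_l(u_j)$. Take $z=1-1/\rho$. The untruncated series for $\mathbb EQ_k(\rho)$ sums to $\sum_ju_je^{-\rho u_j}=xF_k'(\rho x)$. Its terms with $l\ge m$ contribute at most $\Lambda_kxz^m\le\Lambda_kxe^{-m/\rho}$ in absolute value.

The weights $z^l/\rho$ sum to at most one, so
$$|Q_k(\rho)-\mathbb EQ_k(\rho)|\le2m2^m\max_{r\le m+1}|D_{k,r}(x)-\mathbb ED_{k,r}(x)|.$$
By (5), the supremum of the right side has mean at most $Cm^22^m\sqrt T\le CT^{0.7}$. Doob's inequality handles the Poisson process $N_k$. ∎

**Proof of Theorem 4.1.** Let $n_k$ be the final selection counts and let $w=\max_kF_k'(n_k)$. For $1\le n<n_k$, the index $b_k(n)$ was the largest in some round. Lemma A.1(a) therefore gives $F_k'(n)\ge w-2B(n)-2\Delta$.

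Take any counts $n_k^*$ with sum $T$, and apply (2) with $\mu=w$ and $z=n_k$. The linear terms cancel, leaving
$$\sum_k\big[F_k(n_k^*)-F_k(n_k)\big]\le K+2K\sum_{n\le T}B(n)+2T\Delta .$$
By (3), replacing counts by exposures changes the value of any policy by at most $CT^{1-\beta'}$. Since $T^{1-\beta'}=\max(\sqrt T,\varepsilon T)$, the result follows from (4) and (6). ∎

If $\beta>\beta_0$, then $\varepsilon T\le\Gamma/\beta_0$, and Theorem 4.2 follows. **For the rest of this appendix, let $\beta\le\beta_0$.** Then $Kt_0\le T/2$, $1\le\varepsilon t_0\le C\Gamma$ and $\sqrt T\le C\Gamma$. Since $t_0\ge\beta T$, we also have
$$t_0^{-\beta}\le\varepsilon\beta^{-\beta}\le2\varepsilon.\tag{7}$$

**A deterministic benchmark.** Define
$$a_k(y)=e^{\varepsilon\langle\theta_k,y\rangle},\qquad p_k(\pi)=\mathbb E\pi_k(Y),\qquad u_k(\pi)=\mathbb E[a_k(Y)\pi_k(Y)],$$
$$\mathrm{Val}(x,s,\pi)=\sum_kF_k\big(x_k+su_k(\pi)\big).$$
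Let $V^*=\max_\pi\mathrm{Val}(0,T,\pi)$. Let $V(x,s)$ be the maximum of $\mathrm{Val}(x,s,\pi)$ over plans supported on $\mathcal M$. The maxima exist because the attainable vectors $u(\pi)$ form a compact convex set.

At the $n$-th selection of $k$ we have $|\alpha-a_k(Y_t)|\le e(f(n)-\varepsilon)$. Moreover,
$$\sum_{n\le T}(f(n)-\varepsilon)\le\frac{T^{1-\beta}}{1-\beta}-\varepsilon T\le2\beta\varepsilon T\le2\Gamma.\tag{8}$$
Given any policy, let $\pi_k(y)=\frac1T\sum_t\mathbb P(k\text{ is selected in round }t\mid Y_t=y)$. Its final exposures satisfy $\mathbb EX_k\le Tu_k(\pi)+2e\Gamma$. By Jensen's inequality and (6),
$$\mathbb E[\text{spread}]\le V^*+C\Gamma.\tag{9}$$

**The cost of screening.**

**Lemma A.2.** *The exposure vector $X$ at the end of screening satisfies $\mathbb EV(X,\tau)\ge V^*-C\Gamma$.*

*Proof.* By Markov's inequality, the event $\{\Delta\le\varepsilon,\ W\le\varepsilon t_0\}$ fails with probability at most $CT^{\beta-0.3}\log T$. Since $V^*\le eT$, its failure costs at most $C\Gamma$. We work on this event.

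*Step 1: the indices.* Let $k\in\mathcal M$. By (3) and (7), both $|X_k/t_0-1|$ and $|\log(X_k/t_0)|$ are at most $8\varepsilon$. Also $e^{1-mt_0/T}\le\varepsilon$. Lemma A.1(b) and (1) give
$$|I_k(n)-F_k'(n)|\le18\varepsilon\qquad(t_0\le n\le T).\tag{10}$$

Let $\nu_k$ denote the final virtual counts, and let $w$ be the smallest winning index during screening. Then $I_k(n)\ge w$ for all $n<\nu_k$. At the step where $w$ won, every $k$ had $I_k(n)\le w$ for some $1\le n\le\nu_k$. Monotonicity of $F_k'$, Lemma A.1(a) and (10) yield
$$F_k'(\nu_k)\le w+18\varepsilon\quad(k\in[K]),\qquad F_k'(X_k)\le w-29\varepsilon\quad(k\notin\mathcal M).\tag{11}$$

*Step 2: the final potentials.* Let $\pi$ attain $V(X,\tau)$. Put
$$p_k=p_k(\pi),\qquad z_k=X_k+\tau u_k(\pi),\qquad \mu=\max_{k\in\mathcal M}F_k'(z_k).$$
By first-order optimality, $\pi(Y)$ is almost surely supported on the maximizers of $F_k'(z_k)a_k(Y)$ over $\mathcal M$. Thus
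$$p_k>0\quad\Longrightarrow\quad F_k'(z_k)\ge\mu e^{-2\varepsilon}\ge\mu-2\varepsilon.\tag{12}$$

For $k\in\mathcal M$ put $q_k=t_0+\tau p_k$. Then $|\log(z_k/q_k)|\le8\varepsilon$, so $|F_k'(z_k)-F_k'(q_k)|\le8\varepsilon$. The vectors $(q_k-t_0)_{k\in\mathcal M}$ and $(\nu_k-t_0)_{k\in\mathcal M}$ are nonnegative and both sum to $\tau>0$. This has two consequences.

- Some $k$ has $p_k>0$ and $q_k\ge\nu_k$. By (11) and (12), $\mu\le w+28\varepsilon$.
- Some $l$ has $\nu_l>t_0$ and $\nu_l\ge q_l$. By (1) and (10), $\mu\ge F_l'(\nu_l-1)-1/t_0-8\varepsilon\ge w-27\varepsilon$.

In particular, (11) gives $F_k'(z_k)\le\mu-2\varepsilon\le\mu e^{-2\varepsilon}$ for every $k\notin\mathcal M$.

*Step 3: comparison with $V^*$.* Define prices
$$\mu_k=\max\{F_k'(z_k),\ \mu e^{-2\varepsilon}\}\in[\mu e^{-2\varepsilon},\mu].$$
Whenever $\mu_k=\mu e^{-2\varepsilon}$, we have $\mu_ka_k(y)\le\mu e^{-\varepsilon}\le\max_{l\in\mathcal M}F_l'(z_l)a_l(y)$. Hence $\pi$ maximizes $\sum_k\mu_ku_k(\cdot)$ over *all* plans. Call this maximum $\psi$, and note that $\psi\le\mu e^\varepsilon$.

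If $p_k>0$, then $\mu_k=F_k'(z_k)$ by (12). If $p_k=0$, then $z_k=X_k$. The real selection counts $n_k=\min(\nu_k,t_0)$ sum to $T-\tau$. Applying (2) at the points $z_k$ therefore gives
$$V^*-V(X,\tau)\le\sum_k(n_k\psi-\mu_kX_k)+\sum_{k:\,p_k=0}\int_0^{X_k}(\mu_k-F_k')_+ .$$
Each term of the first sum is at most $4\varepsilon n_k+|X_k-n_k|\le C\varepsilon t_0$, by (3) and (7).

For the second sum, let $1\le n<n_k$. The inequality $I_k(n)\ge w$ and Lemma A.1(a) give $\mu_k-F_k'(X_k(n))\le59\varepsilon+2B(n)$. Each selection adds at most $e$ to the exposure, so each integral is at most
$$e\Big(1+59\varepsilon t_0+2\sum_{n\le t_0}B(n)\Big)\le C\Gamma,$$
by (4) and (7). ∎

**The cost of planning.**

**Lemma A.3.** *Suppose planning starts from exposures $X$, with $\tau\ge T/2$ rounds left and at least $t_0\ge T/\log T$ past selections of every $k\in\mathcal M$. Let $X^J$ be the final exposures. Then*
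$$\mathbb E\Big[V(X,\tau)-\sum_kF_k(X_k^J)\Big]\le C\Big(\frac{T\omega(t_0)}{\log T}+\sum_{t_0<n\le T}\omega(n)+T^{1-1/(8d)}\log^2T\Big).$$

*Proof.* Let $X^i$ be the exposures when $\pi_i$ is chosen, and let $n_k^i$ be the counts before epoch $i$. Let $n_k^J$ be the counts after the last epoch.

*Step 1: the probes.* Condition on the history before a probe. Its rounds are independent, and $\mathbb E[Z_t^2\mid Y_t]\le e+e^2$. For a cellwise plan, the deviations of $\hat p_k$ and $\hat v_k$ from their means are bounded by the sums of the absolute deviations in the individual cubes. There are at most $CT^{1/4}$ cubes, so by Cauchy–Schwarz these sums have mean at most $C(T^{1/4}/n_0)^{1/2}$.

Thus there is $\mathcal E_i$ with $\mathbb E\mathcal E_i\le CT^{-1/8}$ such that, for all $k\in\mathcal M$ and all cellwise plans,
$$|\hat p_k-p_k|\le\mathcal E_i,\qquad|\hat v_k-\Lambda_ku_k|\le\mathcal E_i+e\,(f(n_k^i)-\varepsilon)\,p_k.\tag{13}$$

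*Step 2: the value of a plan.* Fix $i$, $k$ and a cellwise plan, and omit the indices. Put $x=X_k^i$, $\xi=\Lambda x$, $\rho=1+su/x$ and $\bar\rho=9T/n$. Since $x\ge n/e$ and $u\le ep$, we have $\rho\le\bar\rho\le9\log T$. Consequently,
$$N(\hat\rho-1)=\min\{N(\bar\rho-1),\,s\hat v\},\qquad \xi(\rho-1)=\min\{\xi(\bar\rho-1),\,s\Lambda u\}.$$
As $|N-\xi|\le W$, it follows that
$$\delta:=\xi|\hat\rho-\rho|\le2\bar\rho W+s|\hat v-\Lambda u|.$$
We have $|F(\hat\rho x)-F(\rho x)|\le\delta$. Integrating Lemma A.1(b) gives
$$\Big|\int_1^{\hat\rho}Q-\big(F(\hat\rho x)-F(x)\big)\Big|\le(\hat\rho-1)\big(W+\xi e^{-m/\bar\rho}\big)\le\bar\rho W+\delta+sp\,e^{1-m/\bar\rho}.$$
Combining these bounds with (13),
$$\Big|\int_1^{\hat\rho}Q-\big(F(x+su)-F(x)\big)\Big|\le sp\,\omega(n)+5\bar\rho W+2s\mathcal E_i .$$

The bonus in $U_s$ equals $sp\,\omega(n)$ up to $CT\mathcal E_i$. Also, averaging an arbitrary plan within each cube changes each $u_k$ by at most $CT^{-1/(4d)}$. Since $\pi_i$ maximizes $U_{s_i}$, we obtain
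$$V(X^i,s_i)-\mathrm{Val}(X^i,s_i,\pi_i)\le2s_i\sum_{k\in\mathcal M}p_k(\pi_i)\,\omega(n_k^i)+\eta_i,\tag{14}$$
where $\eta_i=C(W\log T+T\mathcal E_i+T^{1-1/(4d)})$.

*Step 3: summing over epochs.* Consider following $\pi_i$ for $h$ rounds and then a plan that attains $V(X^i,s_i)$. By concavity,
$$V\big(X^i+hu(\pi_i),s_{i+1}\big)\ge\frac h{s_i}\mathrm{Val}(X^i,s_i,\pi_i)+\Big(1-\frac h{s_i}\Big)V(X^i,s_i).\tag{15}$$

The function $V$ is non-decreasing and 1-Lipschitz in each exposure. The coordinate $X_k^{i+1}$ can fall short of $X_k^i+hu_k(\pi_i)$ in two ways. Fatigue contributes at most $e\sum_{t_0<n\le T}(f(n)-\varepsilon)\le\sum_{t_0<n\le T}\omega(n)$ over all epochs together. Sampling fluctuation contributes at most $e\sqrt T$ per epoch in expectation. In addition, $V(X^0,s_0)\ge V(X,\tau)-CJn_0$.

We telescope (15), using (14) and $s_J=0$. The terms just listed, and $\sum_i\mathbb E\eta_i$, are within the claimed bound. It remains to bound $\mathbb E\sum_ihp_k(\pi_i)\omega(n_k^i)$ for each $k\in\mathcal M$.

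Given the history when $\pi_i$ is chosen, the increment $n_k^{i+1}-n_k^i$ has mean at least $hp_k(\pi_i)$. It never exceeds $T/J$. Since $\omega$ is non-increasing,
$$\sum_i(n_k^{i+1}-n_k^i)\,\omega(n_k^i)\le\frac TJ\,\omega(t_0)+\sum_{t_0<n\le T}\omega(n).\qquad∎$$

**Proof of Theorem 4.2.** The choice of $t_0$ and (7) give $\omega(t_0)\le C\varepsilon$. By (8),
$$\sum_{t_0<n\le T}\omega(n)\le\frac{36\varepsilon T}{\log T}+4e\Gamma .$$
Also $\Gamma\ge T^{1-\beta_0}/\log T$ and $\beta_0<1/(8d)$. The bound in Lemma A.3 is therefore at most $C\Gamma$. Combine it with Lemma A.2, (6) and (9). ∎

## B Lower Bounds: Theoretical Analysis

**Two audiences that look alike.** For $1\le\ell\le1+\frac12\log T$, set
$$g=\lceil\log T\rceil+3,\qquad\gamma=\frac{e^{-\ell}}{32},\qquad\Lambda_0=\frac14+2\gamma,\qquad t_1=\Big\lfloor\frac{\ell T}{1000g}\Big\rfloor .$$

**Lemma B.1.** *There are random audiences $A^+$ and $A^-$ with the following properties.*

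*(a) The number of distinct nodes found by exposure $x$ is a Poisson process with concave mean $F_\pm(x)\le x$. We have $F_+'\ge\Lambda_0+\gamma$ on $[0,T]$, and $F_-'\le\Lambda_0-\gamma$ on $[T/4,\infty)$.*

*(b) The laws of the observations up to exposure $t_1$ are within $1/16$ in total variation.*

*(c) The total intensity has mean at most $1/2$ and variance at most $C\log^2T/T$.*

*Proof.* Let $P$ be the Chebyshev polynomial of degree $g$, rescaled to the interval $[12\ell,\,12\ell+48g^2/\ell]$. Let $x_0,\dots,x_g$ be its extremal points in that interval. Let $c_i$ be the Lagrange weights for which $R(0)=\sum_ic_iR(x_i)$ for every polynomial $R$ of degree at most $g$.

Both $c_i$ and $P(x_i)=\pm1$ alternate in sign. Hence
$$\sum_i|c_i|=|P(0)|=\cosh\Big(g\operatorname{arcosh}\Big(1+\frac{\ell^2}{2g^2}\Big)\Big)\le\cosh\ell\le e^\ell .$$
Write $c_i^\pm$ for the positive and negative parts. The measures
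$$\sigma_+=\big(\tfrac14+4\gamma\big)\delta_0+4\gamma\sum_ic_i^-\delta_{x_i},\qquad\sigma_-=\tfrac14\delta_0+4\gamma\sum_ic_i^+\delta_{x_i}$$
have equal moments of orders $0,\dots,g$, and their common mass is at most $3/8$.

For each atom $u$ of $\sigma_\pm$, put $\lambda(u)=u/T+T^{-2}$. Create an independent Poisson number of nodes of this intensity, with mean $\sigma_\pm(\{u\})/\lambda(u)$. Give the nodes independent uniform IDs in $[0,1]$.

The total intensity has mean at most $3/8$. Its variance is at most the largest intensity, which is $\lambda_{\max}\le61g^2/(\ell T)$. This proves (c).

The first activation times form a Poisson process, with $F_\pm'(x)=\int e^{-\lambda(u)x}\,d\sigma_\pm(u)$. Part (a) follows from
$$F_+'(T)\ge\tfrac14+4\gamma-\tfrac1T\ge\Lambda_0+\gamma,\qquad F_-'(T/4)\le\tfrac14+4\gamma e^{-2\ell}\le\Lambda_0-\gamma .$$

For (b), put $v=\lambda(u)t_1$, so that $2v\le g/e^2$. The numbers of nodes seen exactly $r\ge1$ times by exposure $t_1$ are independent Poisson variables, with means
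$$\phi_r^\pm=t_1\int e^{-v}\frac{v^{r-1}}{r!}\,d\sigma_\pm .$$
Given these numbers, the IDs and activation times have the same law under both audiences. The total variation distance is therefore at most $\sum_r|\phi_r^+-\phi_r^-|$. Expand $e^{-v}$ in its power series. Since $v$ is affine in $u$, all powers up to $g$ cancel, and
$$\sum_r|\phi_r^+-\phi_r^-|\le t_1\sum_{n>g}\frac{(g/e^2)^n}{n!}\le T\sum_{n>g}e^{-n}\le e^{-3}<\frac1{16}.\qquad∎$$

**The cost of using the wrong context.** Let the contexts be uniform on $\{0,e_1\}$, and take $\theta_1=0$ and $\theta_2=-e_1$. Influencer 2 is a *reference*: it has $T^2$ nodes of intensity $\Lambda_0/T^2$, so $|F_2(x)-\Lambda_0x|\le1$ on $[0,T]$. Influencers $3,\dots,K$ have empty audiences.

Influencer 1 has either a fixed audience or one of the random audiences above. Let $F$ be its mean spread curve and $n_1$ its final selection count. By (5), and by Doob's inequality for the Poisson process in Lemma B.1(a), every policy has expected spread within $C\sqrt T$ of its expected *score*
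$$S=F(n_1)+\Lambda_0X_2 .$$
Let $M$ be the number of rounds $t\le t_1$ with $Y_t=0$ that the policy gives to influencer 1. The next lemma holds for any parameters satisfying its hypotheses.

**Lemma B.2.** *Suppose that $t_1\le T/8$, that $0<\gamma\le\Lambda_0(1-e^{-\varepsilon})$, and that $F'\le\Lambda_0-\gamma$ on $[T/4,\infty)$. Then every policy has average regret at least $\gamma\,\mathbb EM-C\sqrt T$.*

*Proof.* A comparison policy simulates the given policy on the true contexts, with independently generated feedback of the correct law. It copies the simulated choices, with two changes.

- It gives the $M$ rounds just described to influencer 2.
- After round $t_1$, it gives influencer 1 the first $M$ rounds with context $e_1$ that the simulated policy gives to someone else. Let $M'\le M$ be the number of such rounds that it finds.

At every time, the comparison policy has selected influencer 2 at least as often as the simulated one. Since $f$ is non-increasing, its factor $\alpha$ is at least as large in every round in which both select influencer 2. It gains $M$ rounds with factor $1$, and gives up at most $M'$ rounds with factor at most $e^{-\varepsilon}$. So $X_2$ increases by at least $M-M'e^{-\varepsilon}$, while $n_1$ decreases by $M-M'$.

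If $M'<M$, the comparison policy gives influencer 1 every round after $t_1$ with context $e_1$. There are at least $T/4$ such rounds, except with probability $e^{-cT}$. Outside this exceptional event, the score increases by at least
$$\Lambda_0(M-M'e^{-\varepsilon})-(\Lambda_0-\gamma)(M-M')=\Lambda_0(1-e^{-\varepsilon})M'+\gamma(M-M')\ge\gamma M.$$
The exceptional event contributes $O(1)$. ∎

**Proof of Theorem 5.1.** We first show that $\mathcal R_T^*\ge c\sqrt T$. Take zero profiles and two audiences, each with $T^2$ nodes of equal intensity. Leave the other audiences empty. Let $\Lambda_1=\frac12\pm\delta$ and $\Lambda_2=\frac12$, where $\delta=1/(8\sqrt T)$.

The Kullback–Leibler divergence between the two laws of the history is at most $16\delta^2T=1/4$, so their total variation distance is below $1/2$. Any policy has expected spread at most $\sum_k\Lambda_k\mathbb En_k$, while always selecting $k$ earns at least $\Lambda_kT-1$. The two regrets thus sum to at least $\delta T/2-2$.

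If $\varepsilon<T^{-1/2}$, then $\Gamma\le C\sqrt T$ and we are done. Otherwise take $\ell=\log(e/\varepsilon)$, and give influencer 1 the audience $A^\pm$. Let $\mathcal R_\pm$ be the average regrets of a given algorithm.

Under $A^+$, we have $X_2\le T-n_1$, so always selecting influencer 1 improves the score by at least $\gamma(T-n_1)$. On average, half of the first $t_1$ contexts are $0$. Hence
$$\mathcal R_+\ge\gamma\,(t_1/2-\mathbb E_+M)-C\sqrt T.$$
Under $A^-$, Lemma B.2 applies because $\gamma=\varepsilon/(32e)$, and gives
$$\mathcal R_-\ge\gamma\,\mathbb E_-M-C\sqrt T .$$
During the first $t_1$ rounds, influencer 1 has exposure at most $t_1$. Lemma B.1(b) therefore gives $|\mathbb E_+M-\mathbb E_-M|\le t_1/16$, and
$$\mathcal R_++\mathcal R_-\ge\tfrac7{16}\gamma t_1-C\sqrt T\ge c\Gamma-C\sqrt T .$$

Audiences with $\Lambda_1>1$ lie outside our class. On them the regret is at most $T(\Lambda_1+1)\le CT(\Lambda_1-\mathbb E\Lambda_1)^2$. By Lemma B.1(c), they contribute at most $C\log^2T$ to the averages.

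Thus $\mathcal R_T^*\ge c\Gamma-C\sqrt T$. A suitable convex combination of this bound and $\mathcal R_T^*\ge c\sqrt T$ proves the theorem. ∎

**Proof of Proposition 5.2.** In the setting of Lemma B.2, give influencer 1 exactly $\lfloor T/8\rfloor$ nodes of intensity $8/T$. Take $\Lambda_0=1/4$, $\gamma=\varepsilon/10$ and $t_1=\lfloor T/8\rfloor$. The hypotheses hold because $F'(T/4)\le e^{-2}<0.15$.

At exposure $t_1$, the total intensity of the unactivated nodes of influencer 1 has mean $e^{-1}+o(1)$ and variance at most $8/T$. It thus exceeds $1/4$ with probability at least $1/2$, independently of the contexts. On that event, the oracle selects influencer 1 in all of the first $t_1$ rounds. Hence $\mathbb EM\ge t_1/4$, and Lemma B.2 gives the result. ∎

## C Several Seeds: Proof of Theorem 6.1

**Upper bound.** Replace screening by at most $Kt_0$ rounds in which every influencer is selected at least $t_0=\lceil T/\log T\rceil$ times, and take $\mathcal M=[K]$. Then run planning, whatever the value of $\beta$.

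A plan now takes values in $\{q\in[0,1]^K:\sum_kq_k=L\}$. Every such vector gives the inclusion probabilities of a random set of $L$ seeds. In a probe of $k$, the other seeds are fixed arbitrarily, and $Z_t$ counts only the activations in $A_k$. The proof of Lemma A.3 applies unchanged, and it does not use $\beta\le\beta_0$.

For every admissible $f$,
$$\sum_{n\le T}(f(n)-\varepsilon)\le CT/\log T .$$
Indeed, the sum is at most $2\beta T^{1-\beta}\le T/\log T$ when $\beta\le1/2$, and at most $2\sqrt T$ otherwise. It follows that the bound in Lemma A.3 is at most $CT/\log T$. The argument for (9) bounds the expected spread of every policy by $V^*+CT/\log T$. Finally, $V^*-V(X,\tau)\le eLKt_0$. Together with (6), these bounds give regret at most $CT/\log T$.

**Lower bound.** Take all profiles zero, and use Lemma B.1 with $\ell=1$. Then $\gamma$ is a constant and $t_1\asymp T/\log T$. Influencers 1 and 2 receive independent copies of $A^+$, or independent copies of $A^-$. Influencers $3,\dots,L+1$ are references, and any others have empty audiences.

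Let $n_R$ be the total number of selections of references. The score is
$$S=F_\pm(n_1)+F_\pm(n_2)+\Lambda_0n_R,\qquad n_1+n_2+n_R\le LT,$$
and its mean is again within $C\sqrt T$ of the expected spread. Let $M$ count the rounds $t\le t_1$ in which both influencers 1 and 2 are seeded.

Under $A^+$, always seeding influencers 1 and 2, together with $L-2$ references, improves the score by at least $\gamma(2T-n_1-n_2)\ge\gamma(t_1-M)$.

Under $A^-$, put $M^*=(L-1)T-n_R$. Then $M^*\ge M$ and $n_1+n_2\le T+M^*$. By concavity,
$$S\le2F_-\Big(\frac{T+M^*}2\Big)+\Lambda_0n_R\le2F_-(T/2)+\Lambda_0(L-1)T-\gamma M .$$
Always seeding all references, and alternating between influencers 1 and 2, scores at least $2F_-(T/2)+\Lambda_0(L-1)T-1$.

The two laws of the first $t_1$ rounds are within $1/8$ in total variation. The two average regrets therefore sum to at least $\frac78\gamma t_1-C\sqrt T$. Audiences of total intensity above one contribute at most $C\log^2T$, as before. The minimax regret is thus at least $cT/\log T$. ∎
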